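# The Price of Opponent Inverse Monotonicity in Pacing Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In first-price auction markets, the pacing equilibrium is the greatest budget-feasible pacing vector, and it attains half of the optimal liquid welfare. Afiouni and Kroer extended the first property to smoothed mechanisms with opponent inverse monotone payments, and the second to bid-maximizing pay-your-bid mechanisms. We ask when one mechanism can have both a greatest feasible vector and a constant welfare guarantee. We consider individually rational, possibly randomized mechanisms that see only bids, with budgets enforced in expectation.

Bid maximization violates monotonicity already in matching markets. Nevertheless, for all gross-substitutes valuations, we give a descending clock auction whose pacing equilibrium is unique, greatest, revenue-maximal and shill-proof, and whose revenue exceeds a quarter of the optimal liquid welfare. For submodular valuations no constant is possible. With $n$ buyers, $m$ items and coverage valuations, every mechanism that always has a greatest budget-feasible vector obtains there, in the worst case, an $O(\min\{n,m\}^{-\eta})$ fraction of the optimum, for a small absolute constant $\eta>0$.

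## 1 Introduction

A platform that manages budgets by pacing scales each buyer's bids by a multiplier in $[0,1]$. Many vectors of multipliers keep every buyer within budget, and the platform must choose among them. When items are sold in separate first-price auctions, the choice is easy. One feasible vector is at least as large as all others in every coordinate. It is the pacing equilibrium, it maximizes revenue, and fake bids cannot improve on it (Conitzer et al., 2022). It also attains half of the optimal liquid welfare (see Caragiannis et al., 2026).

Afiouni and Kroer (2026) generalize this picture in two directions. Mechanisms that maximize the total bid and charge each buyer her bid keep the welfare guarantee. Mechanisms satisfying *opponent inverse monotonicity*, under which a buyer pays weakly more when her opponents bid less, keep the greatest feasible vector after smoothing.

These results concern different mechanisms. A platform that wants the order structure must restrict how it allocates and charges, and the cost of that restriction appears not to have been studied. This leads to our question:

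> *For which valuations can a mechanism have a greatest budget-feasible pacing vector and still obtain there a constant fraction of the optimal liquid welfare?*

We show that, in the standard hierarchy of complement-free valuations, the answer changes between gross substitutes and submodular valuations.

### 1.1 Contributions

**The necessary form of monotonicity.** If a greatest feasible vector exists for all valuations and budgets, then opponent inverse monotonicity must hold whenever bids are *scaled* down. We call this ray monotonicity. Bid maximization violates it for unit-demand buyers, and is not shill-proof there. The original assumption, which compares arbitrary pointwise decreases, already forces a polynomial welfare loss for such buyers.

**A constant guarantee for gross substitutes.** We give a randomized descending clock auction for gross-substitutes bids. With budgets in expectation, it has a unique pacing equilibrium. This equilibrium is the greatest feasible vector, maximizes revenue among feasible vectors, and is shill-proof. Its revenue is at least $1/3.8$ of the optimal liquid welfare (Theorem 1).

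**A polynomial loss for coverage valuations.** Our main result is that every individually rational, ray-monotone mechanism for coverage bids loses a polynomial factor at its greatest feasible vector on some instance (Theorem 2). The mechanism may randomize and use unlimited computation. By comparison, bid maximization guarantees one half for the same valuations. Our exponent is very small, and we have not optimized it.

### 1.2 Implications for Platform Design

For matching and other gross-substitutes markets, a platform can recover the structure of first-price pacing by replacing its optimizer with a clock auction. Its worst-case guarantee then falls by less than a factor of two. Coverage valuations describe advertisers who value the number of distinct users reached. A platform that accepts all such bids must give up either the greatest feasible vector or a constant guarantee at that vector.

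### 1.3 Additional Related Literature

Ausubel and Milgrom (2002) tie gross substitutes to exact submodularity of welfare in the set of bidders. Dobzinski et al. (2021) show that gross substitutes cannot approximate submodular valuations within $o(\log m/\log\log m)$. Feldman et al. (2015) prove a polynomial welfare loss for stable item prices with submodular buyers. These results do not exclude approximately efficient monotone mechanisms, which need not use item prices or approximate individual valuations.

The closest precedent for our lower bounds is the work of Immorlica et al. (2008) on cross-monotonic cost sharing in covering and facility location games. We use their method of symmetrizing a rule and bounding each share inside a symmetric subcoalition. The new ingredient is a market with *submodular* buyers to which the method applies. It is assembled using a high-girth graph cover and extensions of partial symmetries, in the spirit of Hrushovski (1992), and then amplified by tensor powers. Giving large budgets to the least-served buyers follows Caragiannis and Voudouris (2021).

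Kleinberg et al. (2016) analyze a uniform descending clock for strategic unit-demand buyers. Chakraborty et al. (2021) and Kawase et al. (2026) study population monotonicity of picking sequences with additive utilities. Our auction combines these two formats with the standard device of randomly shifted geometric grids.

## 2 Model

There are buyers $N=[n]$ and items $M=[m]$. Buyer $i$ has a budget $B_i>0$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Lotteries are valued in expectation. Valuations and bids belong to one of three classes, each containing the zero function.

- *Unit-demand:* $v(S)=\max_{j\in S}v_j$.
- *Gross substitutes:* for all $X,Y\subseteq M$ and $j\in X\setminus Y$, there is $Z\subseteq Y\setminus X$ with $|Z|\le1$ and
$$v(X)+v(Y)\le v\big((X-j)\cup Z\big)+v\big((Y+j)\setminus Z\big).\tag{1}$$
This is equivalent to the usual definition (Fujishige and Yang, 2003). It includes additive and unit-demand valuations.
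- *Coverage:* each item covers a subset of a finite weighted set of points, and $v(S)$ is the weight covered by $S$. These valuations are submodular.

A mechanism maps a bid profile $b$ to a lottery $x(b)$ over allocations and to expected payments $p(b)$. It does not see budgets, and its tie-breaking rule is part of its definition. We always assume individual rationality: $0\le p_i(b)\le b_i(x_i(b))$.

Write $\mathrm{Rev}(b)=\sum_ip_i(b)$, and let $W(b)$ be the maximum total bid value of an allocation. The liquid welfare of a lottery (Dobzinski and Paes Leme, 2014) is $\mathrm{LW}(x)=\sum_i\min\{v_i(x_i),B_i\}$. Its maximum over lotteries is $\mathrm{OPT}$.

**Definition 1 (Pacing equilibrium).** For $\alpha\in[0,1]^n$, let $\alpha v=(\alpha_iv_i)_i$. The vector $\alpha$ is *budget-feasible* if $p_i(\alpha v)\le B_i$ for all $i$. It is a *pacing equilibrium* if, in addition, $p_i(\alpha v)=B_i$ whenever $\alpha_i<1$.

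**Definition 2 (Two forms of opponent inverse monotonicity).** A mechanism is *pointwise monotone* if $p_i(b')\ge p_i(b)$ whenever $b'_i=b_i$ and $b'\le b$ pointwise. It is *ray-monotone* if $p_i(\alpha'v)\ge p_i(\alpha v)$ for all $v$ and all $\alpha'\le\alpha$ with $\alpha'_i=\alpha_i$.

The first condition is Assumption 1 of Afiouni and Kroer. The second is weaker, and the order structure requires it.

**Proposition 1 (Necessity of ray monotonicity).** *If a mechanism has a greatest budget-feasible vector for all $v$ and $B$, it is ray-monotone. Conversely, if it is ray-monotone and $\alpha\mapsto p(\alpha v)$ is continuous on $[0,1]^n$, then a greatest budget-feasible vector exists and is a pacing equilibrium.*

The converse is the argument of Afiouni and Kroer. Note that if the all-ones vector $\mathbf 1$ is budget-feasible, it is both the greatest feasible vector and an equilibrium. Our lower bounds use such instances. Proofs appear in the appendix.

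## 3 Matching Markets and Opponent Inverse Monotonicity

A *bid-maximizing pay-your-bid* mechanism selects an outcome of total bid value $W(b)$ and charges $p_i(b)=b_i(x_i(b))$. In a matching market, an entrant can push an incumbent onto an item she values more, which raises her payment.

**Proposition 2 (Bid maximization is not monotone).** *With three unit-demand buyers and three items, no bid-maximizing pay-your-bid mechanism is ray-monotone. Moreover, with ties resolved so that equilibria exist, one fake buyer can raise the real buyers' total equilibrium payment from $3$ to $4$.*

Another mechanism is therefore needed. It cannot be pointwise monotone.

**Proposition 3 (The cost of pointwise monotonicity).** *Let $L\ge2$ be an integer, $n=L^4+L^2$ and $m=L^3$. For every pointwise monotone mechanism for unit-demand bids, there is an instance in which $\mathbf 1$ is budget-feasible and $\mathrm{LW}(x(v))\le(4/L)\,\mathrm{OPT}$.*

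## 4 Gross-Substitutes Markets

### 4.1 A Descending Clock Auction

For a bid $b$, a set $R\subseteq M$ and a price $\theta>0$, let $\mathrm{Ch}_b(R,\theta)$ maximize $b(S)-\theta|S|$ over $S\subseteq R$. Ties go to the smallest *index* $\sum_{j\in S}2^j$. Let $d_b(R,\theta)=|\mathrm{Ch}_b(R,\theta)|$.

> **Algorithm 1 (Memoryless clock auction).**
> 1. Draw independent offsets $\xi_i\sim\mathrm{Unif}[0,1)$. Buyer $i$ has *ticks* $\Theta_i=\{4^{\xi_i+k}:k\in\mathbb Z\}$.
> 2. Let $R=M$ be the set of unsold items. Lower a clock from $\max_ib_i(M)$ to zero.
> 3. At a tick $\theta\in\Theta_i$, buyer $i$ receives $\mathrm{Ch}_{b_i}(R,\theta)$ and pays $\frac34\theta$ per item. These items leave $R$.

Almost surely no two ticks coincide. Let $q_j$ be the clock value at which item $j$ is sold, or $0$ if it is unsold. Then $\mathrm{Rev}(b)=\frac34\sum_j\mathbb E q_j$.

A buyer's choice ignores what she has already won. This makes the unsold set monotone in the multipliers. She may therefore acquire redundant items, but the discount of $\frac34$ keeps her total payment within her bid.

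We use three standard properties of substitutes. The second contains the law of aggregate demand (Hatfield and Milgrom, 2005).

**Lemma 1.** *Let $b$ be gross substitutes, $R\subseteq R'$ and $0<\theta\le\theta'$. Then:*

1. $\mathrm{Ch}_b(R',\theta')\cap R\subseteq\mathrm{Ch}_b(R,\theta)$;
2. $0\le d_b(R',\theta)-d_b(R,\theta)\le|R'\setminus R|$;
3. $b(R)=\int_0^\infty d_b(R,\tau)\,d\tau$.

**Proposition 4 (Payments of the clock auction).** *For gross-substitutes bids, Algorithm 1 is individually rational in every realization and is ray-monotone. Revenue $\mathrm{Rev}(\alpha v)$ is nondecreasing in $\alpha$. Expected payments are continuous in $\alpha\in[0,1]^n$ and satisfy $p(\lambda b)=\lambda p(b)$ for $\lambda>0$.*

### 4.2 Equilibrium and Liquid Welfare Guarantees

The welfare guarantee follows from a comparison between any bundle and its sale prices.

**Lemma 2.** *In Algorithm 1 with gross-substitutes bids, every buyer $i$ and bundle $O$ satisfy*
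$$b_i(O)\le\tfrac{16}{9}\ln4\cdot p_i(b)+\sum_{j\in O}\mathbb E q_j.$$

**Theorem 1 (Gross substitutes).** *For all gross-substitutes valuations and all budgets, enforced in expectation, Algorithm 1 has a unique pacing equilibrium $\alpha^*$. Moreover:*

1. *$\alpha^*$ is the greatest budget-feasible vector and maximizes revenue among such vectors.*
2. *Adding fake buyers with gross-substitutes valuations raises no real buyer's equilibrium payment.*
3. $\mathrm{LW}(x(\alpha^*v))\ge\mathrm{Rev}(\alpha^*v)\ge\mathrm{OPT}/3.8$.

## 5 Coverage Markets

We now show that no analogue of Theorem 1 holds for submodular buyers.

**Theorem 2 (Polynomial loss).** *There are absolute constants $c_0,\eta>0$ with the following property. For every individually rational, ray-monotone mechanism for $n$ coverage buyers and $m$ items, there are valuations $v\neq 0$ and budgets such that $\mathbf 1$ is budget-feasible and*
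$$\frac{\mathrm{LW}(x(v))}{\mathrm{OPT}}\le c_0\min\{n,m\}^{-\eta},\qquad \frac{\mathrm{Rev}(v)}{W(v)}\le c_0\min\{n,m\}^{-\eta}.$$

By Proposition 1, the theorem covers every mechanism that always has a greatest feasible vector. If a mechanism has several equilibria, the bound concerns the greatest one.

The proof uses monotonicity only when opponents' bids are replaced by zero. Applying the second bound with $p_i(b)=b_i(x_i(b))$ therefore gives a statement without budgets or payments.

**Corollary 1 (Population monotonicity).** *Consider a randomized allocation rule for coverage valuations under which replacing other buyers' valuations by zero never lowers a buyer's expected value. On some instance, it obtains at most a $c_0\min\{n,m\}^{-\eta}$ fraction of the optimal welfare.*

We first construct one finite market with a gap of two, and then take its powers.

### 5.1 A Multiplicative Bound on Welfare

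A *market* $D$ consists of buyers, items, weighted points each owned by one buyer, and *incidences* $(j,\omega)$, meaning that item $j$ covers point $\omega$. A buyer values the weight of her own covered points. A set $T$ of buyers defines a submarket, and $|T|$ counts its buyers.

An isomorphism consists of bijections of buyers, items and points that preserve this structure, ignoring items that cover nothing. A market is *transitive* if its automorphisms act transitively on buyers. In the product $D\times D'$, buyers, items and points are pairs. Weights multiply, and ownership and incidence are required in both coordinates.

For a set $F$ of incidences, let $P(F)$ be the total weight of the points occurring in $F$, and let
$$Q(F)=\sum_j\max_i\ \mathrm{weight}\{\omega\text{ owned by }i:(j,\omega)\in F\}.$$
Let $\Phi(D)$ be the minimum of $\sum_s\sqrt{P(F_s)Q(F_s)}$ over partitions $(F_s)$ of the incidences of $D$.

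**Lemma 3.** $W(D)\le\Phi(D)$ *and* $\Phi(D\times D')\le\Phi(D)\Phi(D')$.

### 5.2 The Base Market

**Proposition 5 (Base market).** *There are a market $D$ and a number $f\ge2$ such that:*

1. *$W(D)\ge f$, there are at most $9f/8$ items, and no item is worth more than $1$ to any buyer.*
2. *The buyers split into* leaders *and a set $D_0$. Each leader $i$ lies in a transitive submarket $T_i$, and*
$$\Phi(D_0)+\sum_{i\text{ leader}}\frac{\Phi(T_i)}{|T_i|}\le\frac f2.$$

The leaders can all be served at once and produce welfare $f$. Inside the congested submarket $T_i$, however, leader $i$ looks like everyone else. A symmetric mechanism must charge her little there, and monotonicity carries this bound to $D$. Her competitors lie in many such submarkets, but the items they contest cover largely the same points, so they cannot pay much either.

The difficulty is that these overlapping items are also substitutes *inside* $T_i$, where they would relieve the congestion. We make them contested as well. For the additional buyers who contest them, they cover only a small common region and a sliver of other points, so little new welfare arises.

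## 6 Conclusion

A greatest budget-feasible pacing vector costs a constant factor of liquid welfare for gross substitutes and a polynomial factor for coverage valuations. Three questions remain open. Can the guarantee for gross substitutes reach one half? What is the correct exponent for submodular valuations? Is shill-proofness alone, without a greatest feasible vector, compatible with a constant guarantee for them?

## A Missing Proofs

### A.1 Missing Proofs from Sections 2 and 3

#### Proof of Proposition 1

Let $\alpha'\le\alpha$ with $\alpha'_i=\alpha_i$. Put $b=\alpha v$, and write $\alpha'v=\beta b$ with $\beta\in[0,1]^n$ and $\beta_i=1$. Consider the instance with valuations $b$ and budgets $B_i=p_i(\beta b)+\varepsilon$ and $B_j=b_j(M)+1$ for $j\ne i$. The vector $\beta$ is feasible. By individual rationality, so is the vector with $0$ in coordinate $i$ and $1$ elsewhere. The greatest feasible vector is therefore $\mathbf 1$, which gives $p_i(b)\le p_i(\beta b)+\varepsilon$. Let $\varepsilon\to0$.

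For the converse, the feasible set contains $0$ and is compact. Ray monotonicity makes it closed under coordinatewise maxima, so a maximizer of $\sum_i\alpha_i$ is its greatest element. If that element had $\alpha_i<1$ and $p_i<B_i$, a small increase of $\alpha_i$ would preserve feasibility, a contradiction. ∎

#### Proof of Proposition 2

With bids $(2,3,0)$, $(0,2,0)$ and $0$, buyer 1 receives item 1 and pays $2$. When the third bid rises to $(5,0,0)$, she receives item 2 and pays $3$. This violates ray monotonicity.

Now let $v_1=(1,2,0)$, $v_2=(0,4,2)$ and $B=(10,2)$. At $\alpha=(1,\frac12)$, assigning items 1 and 2 to buyers 1 and 2 maximizes the total bid. The payments are $(1,2)$, so this is an equilibrium.

Add a fake buyer with values $(3,0,0)$ and budget $10$. At $\alpha=\mathbf 1$, assigning items 2, 3, 1 to buyers 1, 2, 3 attains the maximum total bid of $7$. The payments are $(2,2,3)$, so this is again an equilibrium.

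In both markets, the equilibrium vector, and hence total revenue, is unique (Afiouni and Kroer, 2026, Corollary 1). Since the fake buyer pays at most $3$, the gain does not depend on equilibrium selection. ∎

The next two lemmas are used in both lower bounds.

**Lemma 4 (Symmetrization).** *For any mechanism on one of our three classes, there is a rule $\bar p\ge0$ that commutes with relabelings of buyers and items, inherits either form of monotonicity, and satisfies $\bar p_i(b)\le b_i(M)$ and $\sum_i\bar p_i(b)\le W(b)$. Every profile $b$ has a relabeling $v$ with $\mathrm{Rev}(v)\le\sum_i\bar p_i(b)$.*

*Proof.* Let $\bar p_i(b)$ be buyer $i$'s expected payment after a uniformly random relabeling of buyers and items. The inequalities hold for each relabeling and so hold on average. Some relabeling has at most the average revenue. ∎

**Lemma 5 (From revenue to liquid welfare).** *Suppose $v$ contains $L$ disjoint groups of buyers, each of which alone can obtain welfare at least $w$. Then there are budgets under which $\mathbf 1$ is feasible, $\mathrm{OPT}\ge w$, and*
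$$\mathrm{LW}(x(v))\le\mathrm{Rev}(v)+W(v)/L+1.$$

*Proof.* Some group receives total value at most $W(v)/L$ under $x(v)$. Give each of its members the budget $v_i(M)+1$, and every other buyer the budget $p_i(v)+1/n$. Then $\mathbf 1$ is feasible, and serving that group gives $\mathrm{OPT}\ge w$. The other buyers contribute at most their budgets to $\mathrm{LW}(x(v))$. ∎

#### Proof of Proposition 3

For each item, take $L$ *specialists* who value only that item, at $1$. Add $L^2$ *generalists* who value every item at $1$.

Fix a specialist. Lower all other specialists' bids to zero, and lower each generalist's bid to hers. There are now $L^2+1$ identical bids with optimal welfare $1$, so $\bar p$ charges her at most $1/L^2$. By pointwise monotonicity, this bound also holds in the original profile.

Hence $\sum_i\bar p_i\le L^4/L^2+L^2=2L^2$, and some relabeling has at most this revenue. The specialists form $L$ groups of welfare $L^3$ each, and $W=L^3$. Lemma 5 gives $\mathrm{LW}\le3L^2+1\le 4L^2$ and $\mathrm{OPT}\ge L^3$. ∎

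### A.2 Missing Proofs from Section 4

#### Proof of Lemma 1

The exchange in (1) preserves the sum of the two indices, and distinct sets have distinct indices.

(1) Let $X=\mathrm{Ch}_b(R',\theta')$ and $Y=\mathrm{Ch}_b(R,\theta)$, and suppose $j\in(X\cap R)\setminus Y$. The exchange gives $X'=(X-j)\cup Z\subseteq R'$ and $Y'=(Y+j)\setminus Z\subseteq R$. Total value does not fall, and total cost changes by $(1-|Z|)(\theta-\theta')\le0$. Thus $X'$ and $Y'$ are maximizers for the respective problems. Since $X'\ne X$ and $Y'\ne Y$, both indices strictly increase, a contradiction.

(2) It suffices to treat $R'=R+j$. Let $X$ and $Y$ be the choices from $R'$ and $R$ at price $\theta$. If $j\notin X$, then $X=Y$. Otherwise, exchanging $j$ gives $X'\subseteq R$ and $Y'\subseteq R'$ with no smaller total utility. They are therefore maximizers over $R$ and $R'$, respectively. Comparing indices gives $X'=Y$, so $|X|-|Y|=1-|Z|\in\{0,1\}$.

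(3) The function $\tau\mapsto\max_{S\subseteq R}(b(S)-\tau|S|)$ is continuous and piecewise linear. It equals $b(R)$ at $0$, vanishes for large $\tau$, and has slope $-d_b(R,\tau)$ almost everywhere. ∎

#### Proof of Proposition 4

*Individual rationality.* Let buyer $i$ receive $S_\theta$ at tick $\theta$, and let $S=\bigcup_\theta S_\theta$. For $\tau\le\theta$, Lemma 1(1) gives $\mathrm{Ch}_{b_i}(S_\theta,\tau)=S_\theta$. By Lemma 1(2), $d_{b_i}(S,\tau)\ge|S_\theta|$. The intervals $(\theta/4,\theta]$, $\theta\in\Theta_i$, are disjoint, so Lemma 1(3) gives $b_i(S)\ge\sum_\theta\frac34\theta|S_\theta|$.

*Monotonicity.* Let $\alpha'\le\alpha$. Run both auctions with the same offsets, starting both clocks at $\max_i v_i(M)$; ticks above $b_i(M)$ produce no sale. Let $R$ and $R'$ be the unsold sets under $\alpha$ and $\alpha'$.

We have $\mathrm{Ch}_{\alpha_iv_i}(R,\theta)=\mathrm{Ch}_{v_i}(R,\theta/\alpha_i)$ for $\alpha_i>0$, and a zero bid chooses nothing. Lemma 1(1) and induction over ticks show that $R\subseteq R'$ throughout. If $\alpha_i=\alpha_i'$, Lemma 1(2) shows that buyer $i$ takes at least as many items at each tick under $\alpha'$. This proves ray monotonicity. The inclusion also shows that each $q_j$, and hence revenue, is nondecreasing in $\alpha$.

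*Homogeneity.* Scaling all bids and ticks by $\lambda$ scales payments by $\lambda$. The joint law of the tick sets is invariant under this scaling.

*Continuity.* Each of the finitely many maps $\tau\mapsto\mathrm{Ch}_{v_i}(R,\tau)$ is piecewise constant with finitely many breakpoints. Fix $\alpha$. Almost surely, no ratio $\theta/\alpha_i$ with $\theta\in\Theta_i$ and $\alpha_i>0$ is a breakpoint.

Fix such offsets and $\varepsilon>0$. For $\alpha'$ close enough to $\alpha$, the runs agree at the finitely many ticks in $[\varepsilon,\max_iv_i(M)]$. This includes buyers with $\alpha_i=0$, who choose nothing there once $\alpha'_iv_i(M)<\varepsilon$. Later ticks contribute at most $m\varepsilon$ to any payment. Realized payments are thus almost surely continuous at $\alpha$, and bounded convergence finishes the proof. ∎

#### Proof of Lemma 2

Compare the actual run with the run in which $i$ bids zero, using the same offsets. Write $R^-$ and $q^-$ for the unsold set and sale prices in the latter. By the preceding proof, $R\subseteq R^-$ and $q^-\le q$. Also, $q^-$ is independent of $\xi_i$.

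By Lemma 1(2), another buyer's turn cannot increase $|R^-|-|R|$. So $|R^-\setminus R|$ is at most the number of items that $i$ has already received. Just before her tick $\theta$, Lemma 1(2) gives
$$d_{b_i}(O,\theta)\le d_{b_i}(R,\theta)+|O\setminus R|\le\sum_{\theta'\in\Theta_i,\ \theta'\ge\theta}|S_{\theta'}|+|\{j\in O:q_j^-\ge\theta\}|.\tag{2}$$

For nonnegative measurable $\varphi$, a change of variables gives
$$\ln4\cdot\mathbb E\sum_{\theta\in\Theta_i}\theta\varphi(\theta)=\int_0^\infty\varphi(\tau)\,d\tau.$$
Multiply (2) by $\theta\ln4$, sum over $\Theta_i$, and take expectations. The left side becomes $b_i(O)$. By independence, the last term becomes $\sum_{j\in O}\mathbb Eq_j^-$. Since $\sum_{\theta\in\Theta_i,\,\theta\le\theta'}\theta=\frac43\theta'$, the remaining term becomes
$$\tfrac43\ln4\cdot\mathbb E\sum_{\theta'}\theta'|S_{\theta'}|=\tfrac{16}9\ln4\cdot p_i(b).\qquad∎$$

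#### Proof of Theorem 1

By Propositions 1 and 4, a greatest feasible vector $\alpha^*$ exists, is an equilibrium, and maximizes revenue among feasible vectors.

*Uniqueness.* Let $\alpha\ne\alpha^*$ be another equilibrium. Then $\alpha\le\alpha^*$, and all $\alpha_i>0$ because budgets are positive. Choose $i$ maximizing $\lambda=\alpha_i^*/\alpha_i>1$. Since $\alpha_i<1$, we have $p_i(\alpha v)=B_i$. Also $\alpha^*/\lambda\le\alpha$, with equality in coordinate $i$. Ray monotonicity and homogeneity give $p_i(\alpha^*v)\ge\lambda B_i$, a contradiction.

*Fake buyers.* Let $\hat\alpha$ be the equilibrium of the enlarged market. Zero bids do not affect the auction, so $(\alpha^*,0)$ is feasible there and $\hat\alpha\ge(\alpha^*,0)$. A real buyer with $\alpha_i^*<1$ already pays her whole budget. A real buyer with $\alpha_i^*=1$ has $\hat\alpha_i=1$, and pays no more by ray monotonicity.

*Welfare.* Each payment is at most the buyer's value and at most her budget, so $\mathrm{LW}\ge\mathrm{Rev}$. Consider an optimal lottery. A buyer with $\alpha_i^*<1$ contributes at most $B_i=p_i$ to its liquid welfare. Every other buyer bids $v_i$, and we apply Lemma 2 to her bundle in that lottery. The bundles are disjoint in each realization, so
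$$\mathrm{OPT}\le\tfrac{16}9\ln4\cdot\mathrm{Rev}+\sum_j\mathbb Eq_j=\left(\tfrac{16}9\ln4+\tfrac43\right)\mathrm{Rev}\le3.8\,\mathrm{Rev}.\qquad∎$$

### A.3 Missing Proofs from Section 5

#### Proof of Lemma 3

Fix an allocation. The weight covered through incidences in $F$ is at most $P(F)$. It is also at most $Q(F)$, because each item goes to at most one buyer. It is therefore at most $\sqrt{P(F)Q(F)}$, and summing over a partition proves the first claim.

For the second claim, take the product of two optimal partitions and use $P(F\times F')=P(F)P(F')$ and $Q(F\times F')=Q(F)Q(F')$. ∎

#### Proof of Proposition 5

Let $\ell=101$, and let $\mathbb F$ be the field with $\ell$ elements. Put
$$\beta=\ell^2,\qquad g=\ell^3,\qquad h=\ell^7,\qquad \Delta=\tbinom{h-1}{\beta-1}.$$
Throughout, $A$ ranges over the $\beta$-subsets of $[h]$, and every point has weight $1/\Delta$. Points indexed by all $A$ have total weight $h/\beta$. Those with $a\in A$ have weight $1$. Those with $a,a'\in A$, where $a\ne a'$, have weight
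$$\mu=\frac{\beta-1}{h-1}\le\ell^{-5}.$$

Let $G=\mathbb F^3$. Let $\Lambda\supseteq G$ be a finite vector space of size $k$, with a linear projection $t\mapsto\bar t$ onto $G$. We choose $k$ in Step 2.

**Step 1: a set system.** A *direction* is a pair $e=(\rho,a)\in E=[g]\times[h]$. Write $e_1=(1,1)$. Let $\Omega_0$ consist of the points

- $\mathrm{core}(\rho,A)$, for $\rho\in[g]$;
- $\mathrm{spare}(c,A)$, for $c\in G\setminus\{0\}$;
- $\mathrm{res}(e,c,A)$, for $e=(\rho,a)$, $c\in G\setminus\{0\}$ and $a\in A$. We call these *reserve* points.

Let $\mathcal Y$ consist of the following distinct $\Delta$-sets, for $e=(\rho,a)$, $c\ne0$ and $a'\ne a$:
$$Y_e=\{\mathrm{core}(\rho,A):a\in A\},$$
$$Y_{e,c,a'}=\{\mathrm{spare}(c,A):a'\in A,\ a\notin A\}\cup\{\mathrm{res}(e,c,A):a,a'\in A\}.$$
We also write $Y_{e,0,a'}=Y_{(\rho,a')}$.

Permutations of $[g]$ and $[h]$ act on $\Omega_0$ and preserve $\mathcal Y$. For each $e$, fix such a symmetry $\sigma_e$ taking $e_1$ to $e$.

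**Step 2: a congested transitive market.** Form $\Omega$ by adding to $\Omega_0$ the points $\mathrm{pt}(t,A)$ for $t\in\Lambda$, where we identify $\mathrm{pt}(t,A)$ with $\mathrm{pt}(\bar t,A)$ whenever $1\notin A$. The new points with $1\in A$ are *prime points*. They have total weight $k$, while the weight of all other points does not depend on $k$. Put
$$S_{t,a}=\{\mathrm{pt}(t,A):a\in A\}.$$
These sets are distinct, and the sets $S_{t,1}$ partition the prime points.

For $t\in\Lambda$, define an injection $\iota_t:\Omega_0\to\Omega$ by
$$\mathrm{core}(1,A)\mapsto\mathrm{pt}(t,A),\qquad \mathrm{res}(e_1,c,A)\mapsto\mathrm{pt}(t+c,A),$$
$$\mathrm{spare}(c,A)\mapsto\mathrm{pt}(t+c,A)\quad\text{if }1\notin A,$$
fixing all other points. Then
$$\iota_tY_{e_1}=S_{t,1},\qquad\iota_tY_{e_1,c,a}=S_{t+c,a}\quad(c\in G,\ a\ge2).\tag{3}$$
Call the remaining members of $\mathcal Y$ *background sets*. They are the $Y_{(\rho,a)}$ with $\rho\ne1$ and the $Y_{e,c,a'}$ with $e\ne e_1$ and $c\ne0$. Their images under $\iota_t$ contain no prime point.

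The market $\mathcal T$ has one buyer for each *position* $u=(y,z,\nu)\in\mathbb F\times\Lambda\times\mathbb Z_\kappa$, where $\kappa$ is chosen below. She owns a copy of $\Omega$. For each $\Delta$-subset $V\subseteq\Omega$, one item $J_u(V)$ covers exactly $V$ for her. Items with the same type and name are identical.

| Set $V$ | Type and name of $J_u(V)$ | Buyers who value it |
|---|---|---|
| $S_{t,1}$ | main $(t,z-yt,\nu)$ | $\ell$ |
| $S_{t,a}$, $a\ge2$ | helper $(t,a,y,z+G,\nu)$ | $g$ |
| $\iota_tY$ for some $t$ and background $Y$ | private $(V,u)$ | $1$ |
| any other $\Delta$-set | common $(V)$ | all |

Translating all positions by a fixed vector induces a permutation of the items of each type. Hence $\mathcal T$ is transitive.

Partition the incidences as follows. The bounds are divided by $|\mathcal T|$, and $O(\cdot)$ hides constants depending only on $\ell$.

| Incidences | Bound on $P$ | Bound on $Q$ |
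|---|---|---|
| main items | $k$ | $k/\ell$ |
| helper items with prime points | $k$ | $k(h-1)\mu/g\le k/\ell$ |
| helper or private items with other points | $O(1)$ | $O(k)$ |
| common items | $O(k)$ | $\binom{\lvert\Omega\rvert}{\Delta}/\lvert\mathcal T\rvert$ |

The first two rows contribute at most $2k/\sqrt\ell$, and the third contributes $O(\sqrt k)$. The contribution of the last tends to zero as $\kappa\to\infty$. Choosing first $k$ and then $\kappa$ large gives
$$\Phi(\mathcal T)/|\mathcal T|\le2.1\,k/\sqrt\ell.\tag{4}$$

**Step 3: marked items.** Call the positions $u(y,t)=(y,yt,0)$ with $y\ne0$ *active*. *Mark* the items $J_{u(y,t)}(\iota_tY)$, for all active positions and all $Y\in\mathcal Y$. We claim that $J_u(V)$ is marked exactly when

- $u=u(y,t)$ is active and $V\in\iota_t\mathcal Y$; or
- $u=(0,0,0)$ and $V=S_{t,1}$ for some $t$.

A marked main item is $(t,0,0)$. It is valued by the origin and the positions $u(y,t)$, always through $S_{t,1}$. A marked helper is $(t',a,y,yt'+G,0)$ with $y\ne0$. It is valued by the positions $u(y,t)$ with $t\in t'+G$, through $S_{t',a}=\iota_tY_{e_1,t'-t,a}$. A private item has only one buyer. This proves the claim.

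Let $\mathcal U$ be the set of unmarked items. For $e\in E$ and $u=u(y,t)$, let $\phi_{e,u}$ be the permutation of $\Omega$ that equals $\iota_t\sigma_e\iota_t^{-1}$ on $\iota_t\Omega_0$ and fixes all other points. It preserves $\iota_t\mathcal Y$. Since $J_u$ is injective, there is a permutation $\pi_{e,u}$ of $\mathcal U$ with
$$\pi_{e,u}\big(J_u(\phi_{e,u}V)\big)=J_u(V)\quad\text{for all $\Delta$-sets }V\notin\iota_t\mathcal Y.\tag{5}$$

**Step 4: gluing copies of $\mathcal T$.** Free groups are residually finite. Thus there is a finite group $\Gamma'$ with elements $\gamma'_{e,u}$, indexed by directions and active positions, such that no nonempty reduced word of length at most $8$ in them equals the identity. Taking a product with a cyclic group makes $\Gamma'$ as large as we wish. Let
$$\Gamma=\mathrm{Sym}(\mathcal U)\times\Gamma',\qquad\gamma_{e,u}=(\pi_{e,u},\gamma'_{e,u}),$$
and let $\Gamma$ act on $\mathcal U$ through the first factor.

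The market $D$ has a *cell* $(e,\chi)$ for each $e\in E$ and $\chi\in\Gamma$. It has a *shared buyer* $(u,\chi)$ for each active $u$ and each $\chi\in\Gamma$. Cell $(e,\chi)$ contains the shared buyer $(u,\chi\gamma_{e,u})$ at each active position $u$. Each of its other positions holds a new buyer who belongs to no other cell. The buyer at the origin is the cell's leader. Every buyer owns a copy of $\Omega$.

A shared buyer $i$ belongs to exactly one cell $C_e(i)$ of each direction $e$. Consider the bipartite graph between cells and shared buyers. The edges at any vertex have distinct labels $(e,u)$, so a cycle yields a reduced word equal to the identity. Hence the graph has no cycle of length at most $8$.

The items of $D$ are those of $\mathcal U$, together with a *fresh item* $[C,t]$ for each cell $C$ and each $t\in\Lambda$. For a shared buyer $i=(u,\chi)$ with $u=u(y,t)$, define the item $I_i(V)$ covering the $\Delta$-set $V$ by
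$$I_i(V)=\chi\cdot J_u(V)\quad\text{if }V\notin\iota_t\mathcal Y,$$
$$I_i(\iota_tY_e)=[C_e(i),t],\qquad I_i(\iota_tY_{e,c,a'})=[C_{(\rho,a')}(i'),t+c].\tag{6}$$
Here $e=(\rho,a)$, and $i'$ is the buyer at position $u(y,t+c)$ of $C_e(i)$. For $c=0$ we have $i'=i$, so the two formulas in (6) agree. The remaining buyers' items are defined in the next step.

**Step 5: every cell is isomorphic to $\mathcal T$.** Fix a cell $C=(e,\chi)$ with $e=(\rho,a)$. Define a map $\psi_C$ from the items of $\mathcal T$ to those of $D$. For $j\in\mathcal U$, put $\psi_C(j)=\chi\cdot j$. For marked items, put
$$\psi_C\big(J_u(\iota_tY)\big)=I_i(\iota_t\sigma_eY),$$
where $i$ is the buyer of $C$ at $u=u(y,t)$.

To check that $\psi_C$ is well defined and injective, we list its values using (3) and (6). Each value is a fresh item whose cell is reached by a walk from $C$.

- The main item $(t,0,0)$ goes to $[C,t]$. The walk has length $0$.
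- The helper $(t',a',y,yt'+G,0)$ goes to $[C_{(\rho,\sigma_ea')}(i'),t']$, where $i'$ is at position $u(y,t')$ of $C$. The walk has length $2$. Its final direction differs from $e$ and has first coordinate $\rho$.
- A private item with $\sigma_eY=Y_{e'}$ goes to an item of $C_{e'}(i)$. The walk has length $2$, and the first coordinate of $e'$ differs from $\rho$.
- A private item with $\sigma_eY=Y_{e',c,a'}$, where $e'=(\rho',a'')\ne e$ and $c\ne0$, uses the walk $C,\ i,\ C_{e'}(i),\ i',\ C_{(\rho',a')}(i')$. Here $i'\ne i$ because $c\neq 0$, and $a'\ne a''$.

The first two values do not depend on the buyer through whom the item is represented, so $\psi_C$ is well defined. None of these walks backtracks, and distinct non-main items give distinct walks. Since there is no cycle of length at most $8$, their endpoints differ from each other and from $C$. Main items have distinct images, as do unmarked items. Thus $\psi_C$ is injective.

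For the shared buyer $i$ at position $u$ of $C$, we have
$$I_i(\phi_{e,u}V)=\psi_C(J_u(V))\quad\text{for all $\Delta$-sets }V.$$
For $V\in\iota_t\mathcal Y$, this is the definition of $\psi_C$. For other $V$, the left side is $\chi\gamma_{e,u}\cdot J_u(\phi_{e,u}V)$, which equals $\chi\cdot J_u(V)$ by (5).

For the buyer $i$ at a non-active position $u$ of $C$, define $I_i=\psi_C\circ J_u$. The buyers of $C$ now form a submarket isomorphic to $\mathcal T$. In particular, every $I_i$ is injective, so every item is worth $0$ or $1$ to every buyer.

**Step 6: counting.** Let $f=k|E||\Gamma|$ be the number of fresh items. There are $f/k$ leaders. Giving the items $[C,t]$ to the leader of $C$ covers her disjoint sets $S_{t,1}$, so $W(D)\ge f$. Take $T_i$ to be the cell of leader $i$. By (4),
$$\sum_{i\text{ leader}}\Phi(T_i)/|T_i|\le2.1f/\sqrt\ell.$$

Let $D_0$ consist of all other buyers. By Step 3, only the shared buyers in $D_0$ value fresh items. Each does so through the sets $\iota_t\mathcal Y$, which we identify with $\mathcal Y$.

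There are $(\ell-1)k|\Gamma|\le\ell f/|E|$ shared buyers. Each has core and spare points of total weight at most $2|E|/\beta$, and reserve points of weight at most $g|E|$. A member of $\mathcal Y$ contains reserve points of weight at most $\mu$. We therefore partition the incidences of $D_0$ as follows.

| Incidences | Bound on $P$ | Bound on $Q$ |
|---|---|---|
| fresh items with core or spare points | $2f/\ell$ | $f$ |
| fresh items with reserve points | $\ell^4f$ | $\ell^{-5}f$ |
| items of $\mathcal U$ | $O(f)$ | $\lvert\mathcal U\rvert$ |

In the last row, neither $|\mathcal U|$ nor the hidden constant depends on $|\Gamma'|$. For large $\Gamma'$, we get
$$\Phi(D_0)\le(\sqrt2+1)f/\sqrt\ell+O(\sqrt f)\le2.5f/\sqrt\ell,$$
and the number of items is $f+|\mathcal U|\le9f/8$. Since $4.6/\sqrt{101}<1/2$, the proposition follows. ∎

#### Proof of Theorem 2

Take $D$ and $f$ from Proposition 5. For $r\ge1$, let $L=\lceil(3/2)^r\rceil$. Let $b$ consist of $L$ copies of each buyer of $D^r$, with all copies bidding on the same items. Assume for now that this profile fits within $n$ buyers and $m$ items, and pad it with zero bids and worthless items. Let $\bar p$ be the rule from Lemma 4.

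Partition the buyers of $D$ into *parts*: the set $D_0$ and the singletons of leaders. Put $T(D_0)=D_0$ and $T(\{i\})=T_i$. One copy of $D^r$ is then partitioned into products $U=U_1\times\dots\times U_r$ of parts.

Fix such a product. Let $T=\prod_sT(U_s)$, and let $b_T$ be obtained from $b$ by setting all bids outside $T$ to zero. Because each $T_i$ is transitive, $T$ is partitioned into $|T|/|U|$ images of $U$ under its automorphisms. Monotonicity, symmetry and Lemma 3 give
$$\sum_{i\in U}\bar p_i(b)\le\sum_{i\in U}\bar p_i(b_T)\le\frac{|U|}{|T|}W(b_T)\le\prod_{s=1}^r\frac{|U_s|}{|T(U_s)|}\Phi(T(U_s)).$$
By Proposition 5(2), the right side sums over all products to at most $(f/2)^r$. Summing over the $L$ copies and applying Lemma 4, we find a relabeling $v$ of $b$ with
$$\mathrm{Rev}(v)\le L(f/2)^r\le2(3/4)^rf^r.$$

Each copy can obtain welfare at least $f^r$, using the $r$-fold product of an optimal allocation of $D$. On the other hand, $W(v)\le(9f/8)^r$, because each item of $D^r$ contributes at most $1$. Lemma 5 gives budgets under which $\mathbf 1$ is feasible, $\mathrm{OPT}\ge f^r$, and
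$$\mathrm{LW}(x(v))\le2(3/4)^rf^r+(3/4)^rf^r+1\le4(3/4)^rf^r.$$
Both ratios in the theorem are thus at most $4(3/4)^r$.

The construction uses at most $K^r$ buyers and at most $K^r$ items, where $K=\max\{2|D|,9f/8\}$ is an absolute constant. Take $r=\lfloor\log_K\min\{n,m\}\rfloor$. Then the theorem holds with $\eta=\log_K(4/3)$ and $c_0=16/3$. If $r=0$, the claimed bounds exceed $1$, and any nonzero instance with large budgets satisfies them. ∎
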